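\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Distribution-Free Floors for Fisher Width\\ Along Learning Trajectories}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression with a Gaussian teacher, Fisher width along
gradient flow is asymptotically proportional to the square root of the
loss. We ask how much of this law holds for every data distribution.
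For unit-norm covariates the width at loss $\eps$ is at most
$\sqrt\eps$. The question is how small an optimizer can make it before
the loss falls below $\eps$.

For gradient flow we prove that the answer is
\[
    \eps\,\exp\Bigl(2\sqrt{2\log(1/\eps)}
    +O\bigl(\log\log(1/\eps)\bigr)\Bigr).
\]
The lower bound is independent of the dimension. It is matched by
finitely supported, linearly separable distributions in $\R^4$, on which
the flow follows a semicircle and overshoots the best scale of its
parameter by a factor approaching two.

The answer depends on the optimizer. For natural-gradient flow and for
minimum-norm states it has order $\sqrt{\eps/\log(1/\eps)}$, so the
square-root law holds for all data up to a logarithm. For the small-step
limits of sign descent and Adam it is $\exp(-\eps^{-\Theta(1)})$, so no
power law holds.
\end{abstract}

\section{Introduction}

\subsection{Fisher Width at a Given Loss}

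Let $G(\theta)$ be the Fisher matrix of a parametric model and let
$g\sim N(0,I_d)$. The Fisher width of a compact probe $T\subset\R^d$,
introduced by Ky \cite{KyWidth}, is
\[
    w_F(T;\theta)=\E\sup_{x\in T}\ip{g}{G(\theta)^{1/2}x}.
\]
We write $W(\theta)=w_F(B_2^d;\theta)$ for the Euclidean-ball probe.

In \cite{KyLoss}, Ky proposes the loss $L$ as a coordinate for this
quantity during training. For logistic regression with isotropic
Gaussian covariates and a noiseless linear teacher, he proves that the
minimum-norm state maximizes $W$ on each level set below $\log2$, that
population gradient flow approaches these states, and that
\begin{equation}
    \frac{W(\theta(t))}{\sqrt{L(\theta(t))}}
    \longrightarrow\frac{\sqrt6}{\pi}\,\E[\chi_{d-1}].
    \label{eq:ky}
\end{equation}
In his logistic experiment, gradient descent, damped natural gradient
and Adam have nearly equal widths at equal loss.

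The proofs in \cite{KyLoss} depend on the symmetry of the data. We ask
what the optimizer enforces by itself: \emph{if nothing is known about
the data except their normalization, what does the current loss say
about the current Fisher width?}

Throughout, the model is logistic regression with $\|X\|_2=1$, and the
law of $(X,Y)$ is otherwise arbitrary. It may be a population or a
training sample. One direction is easy, since $W\le\sqrt L$ at every
parameter. There is no converse at a general parameter. A point that is
misclassified with high confidence contributes a large loss and almost
no Fisher information. A lower bound on $W$ must therefore come from the
dynamics.

\subsection{Three Floors}

For a training rule $\mathcal A$ started at the origin, define its
\emph{floor}
\[
    \underline W_{\mathcal A}(\eps)
    =\inf\bigl\{W(\theta):
    \mathcal A\text{ visits }\theta\text{ and }L(\theta)\ge\eps\bigr\},
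\]
where the infimum runs over all dimensions and all laws. Put
$M=\log(1/\eps)$. Table~\ref{tab:floors} gives our results as
$\eps\to0$.

\begin{table}[htbp]
\centering
\caption{Floors for the Euclidean-ball Fisher width. Each entry combines
a lower bound for all laws with a family of examples.}
\label{tab:floors}
\begin{tabular}{lll}
\toprule
Training rule & $\underline W_{\mathcal A}(\eps)$ & Statement\\
\midrule
Natural-gradient flow, minimum norm
 & $\Theta\bigl(\sqrt{\eps/M}\bigr)$ & Theorem~\ref{thm:natural}\\[1mm]
Gradient flow
 & $\eps\,e^{2\sqrt{2M}}\,M^{O(1)}$ & Corollary~\ref{cor:floor}\\[1mm]
Sign descent, Adam (small-step limits)
 & $\exp\bigl(-\eps^{-\Theta(1)}\bigr)$ & Theorem~\ref{thm:sign}\\
\bottomrule
\end{tabular}
\end{table}

The middle row is the main result. Its mechanism is the following. If
$W(\theta)$ is much smaller than $\sqrt{L(\theta)}$, then shrinking
$\theta$ lowers the loss. Gradient flow never reaches a point whose loss
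can be lowered by halving it, and this gives $W\gtrsim L$. To come close
to that limit, the flow must stay at an almost constant distance from
the midpoint of its two ends. It must therefore travel at least a
semicircle, and it sheds loss on the way. The least possible cost of
this detour is the factor $e^{2\sqrt{2M}}$.

\subsection{Contributions and Scope}

\begin{enumerate}
\item \textbf{A square-root law for all data.}
We find the exact extreme values of the Fisher trace at each loss along
natural-gradient flow and along the minimum-norm branch.

\item \textbf{The floor of gradient flow.}
We prove $W\ge\eps\,e^{2\sqrt{2M}}M^{-C}$ at loss $\eps$, in every
dimension and from any bounded initialization.

\item \textbf{An extremal family.}
We match this bound up to a power of $M$ with a noiseless linear teacher
in $\R^4$. On these data, gradient flow and natural-gradient flow differ
at matched loss by a factor $\eps^{-1/2+o(1)}$, which is the largest
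possible.

\item \textbf{No power law for Adam.}
In dimension $O(M)$, full-batch Adam with a small learning rate can
reach a stretched-exponentially small width while its loss exceeds
$\eps$. Thus the optimizer dependence that \cite{KyLoss} observes in a
neural network occurs already for a linear model and the full Fisher
matrix.
\end{enumerate}

These are worst-case statements. The extremal laws depend on $\eps$ and
have very unequal masses, so they do not conflict with \eqref{eq:ky} or
with the experiments in \cite{KyLoss}. The constant $2\sqrt2$ is proved
for the flow. For discrete gradient descent we obtain the sharp exponent
of $\eps$ only. We report no experiments.

\subsection{Related Work}

\paragraph{Loss and curvature.}
Upper bounds on the logistic Hessian in terms of the loss are a standard
tool in optimization; see, for example, \cite{WuMarion}. The decline of
curvature late in cross-entropy training is discussed in
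\cite{Granziol,Cohen}. Besides \cite{KyLoss}, the papers
\cite{Liu,Kuhn} analyse the low-loss regime for Gaussian inputs.

\paragraph{Gradient descent and regularization paths.}
On separable data, gradient descent and the ridge path have the same
limiting direction \cite{Soudry,Ji}. The closest finite-time results are
those of Wu, Bartlett, Telgarsky and Yu \cite{Wu} and of Paik, Zhou,
Telgarsky and Tibshirani \cite{Paik}. They compare an iterate with a
fixed reference point and show that gradient descent and ridge agree in
norm up to constant factors. The factor two above comes from their
inequality. A constant factor in the norm changes the exponent relating
Fisher information to loss, so our question requires the sharp factor
for logistic losses and the rate at which it can be approached.

\paragraph{Convex gradient curves.}
The distance from a convex gradient flow to any of its later points is
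nonincreasing. This property and the spirals it permits are studied in
\cite{Manselli,Daniilidis}. Our construction also uses the classical
representation of planar support functions as mixtures of hinges
\cite{Schneider} and the monotonicity method for comparing convex flows
\cite{Brezis}.

\paragraph{Other optimizers and calibration.}
Natural-gradient flow in an exponential family is a straight line in
mean coordinates \cite{Fujiwara}. Adam \cite{Adam} is known to approach
sign descent as its learning rate vanishes \cite{MaWuE}. Rescaling a
trained classifier is the temperature scaling of \cite{Guo}.

\paragraph{Position of the present work.}
We know of no earlier distribution-free lower bound on Fisher width in
terms of the loss along a trajectory. The new ingredients are a
reference point that moves with the loss, which yields the term
$2\sqrt{2M}$, and logistic problems on which the resulting inequality is
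nearly an equality.

\section{Loss, Trace and Calibration}

\subsection{Setup}

Let $Z=YX$, where $\|X\|_2=1$ and $Y\in\{-1,1\}$. Every law of $Z$ on the
unit sphere arises in this way. It is \emph{separable} if
$\ip\theta Z>0$ almost surely for some $\theta$. With
\[
    \ell(z)=\log(1+e^{-z}),\qquad
    \sigma(z)=\frac1{1+e^{-z}},\qquad
    v(z)=\sigma(z)\sigma(-z),
\]
the loss, Fisher matrix and Fisher trace are
\[
    L(\theta)=\E\ell(\ip\theta Z),\qquad
    G(\theta)=\E\bigl[v(\ip\theta Z)ZZ^\top\bigr],\qquad
    s(\theta)=\E v(\ip\theta Z).
\]
We use $G=\nabla^2L$ and $\frac14e^{-|z|}\le v(z)\le e^{-|z|}$. Unmarked
norms are Euclidean, and $C$ denotes a constant whose value may change.

If $\mu_j$ are the eigenvalues of $G/s$, then
$W=\sqrt s\,\E(\sum_j\mu_jg_j^2)^{1/2}$. Concavity of the square root
gives the standard comparison
\begin{equation}
    \sqrt{2/\pi}\,\sqrt{s(\theta)}\le W(\theta)\le\sqrt{s(\theta)}.
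    \label{eq:width-trace}
\end{equation}
It is therefore enough to study $s$. If the convex hull of a probe $T$
contains a ball of radius $r_T$ and lies in one of radius $R_T$, then
$r_TW\le w_F(T;\cdot)\le R_TW$. Our results thus extend to all such
probes.

The examples are first built inside the unit ball and then normalized.

\begin{lemma}[Padding]
\label{lem:padding}
Let $Z\in\R^k$ satisfy $\|Z\|<1$, let $\xi$ be an independent uniform
sign, and put $\widetilde Z=(Z,\xi\sqrt{1-\|Z\|^2})$. At $(\theta,0)$,
the loss and Fisher trace of $\widetilde Z$ are $\E\ell(\ip\theta Z)$ and
$\E v(\ip\theta Z)$. At every parameter, the last partial derivative of
the loss has the sign of the last coordinate.
\end{lemma}

\begin{proof}
The first claim follows from $\|\widetilde Z\|=1$. The loss is even and
strictly convex in the last coordinate, which gives the second.
\end{proof}

Hence the last coordinate stays zero along gradient flow from the
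origin, and likewise along the sign flows of Section~\ref{sec:sign}.

\subsection{The Square-Root Law on Calibrated Branches}

Let $\Ent(p)=-p\log p-(1-p)\log(1-p)$. For $0<\eps<\log2$, define
$p_\eps\in(0,\frac12)$ by $\Ent(p_\eps)=\eps$. Then $p_\eps\sim\eps/M$ as
$\eps\to0$. Natural-gradient flow is $\dot\theta=-G^{-1}\nabla L$, taken
in the span of the support of $Z$, where $G$ is positive definite.

\begin{theorem}[Natural-gradient and minimum-norm branches]
\label{thm:natural}
Let $L(\theta)=\eps<\log2$. Then
\begin{equation}
    s(\theta)\le e^{-\eps}(1-e^{-\eps})\le\eps.
    \label{eq:ceiling}
\end{equation}
If $\theta$ has minimum norm in $\{L\le\eps\}$, or lies on the
natural-gradient flow from the origin, then
\begin{equation}
    s(\theta)\ge p_\eps(1-p_\eps).
    \label{eq:natural-floor}
\end{equation}
Neither bound on $s$ can be improved on either branch. The
natural-gradient flow exists for all time, and its loss tends to
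$\inf L$.
\end{theorem}

\begin{proof}
We have $v=f(\ell)$ with $f(l)=e^{-l}(1-e^{-l})$. The function
$f(\min\{l,\log2\})$ is a concave majorant of $f$, so Jensen's inequality
gives \eqref{eq:ceiling}.

The function
\[
    \Omega(\theta)=L(\theta)-\ip{\nabla L(0)}\theta
    =\E\log\bigl(2\cosh(\ip\theta Z/2)\bigr)
\]
is positive, and coercive on the span of the data. Let $\theta(t)$
minimize $(1-e^{-t})L+e^{-t}\Omega$ on that span. Then
$\nabla L(\theta(t))=e^{-t}\nabla L(0)$. Differentiation shows that
$\theta(t)$ is the natural-gradient flow. Comparison with any fixed
parameter shows that $L(\theta(t))\to\inf L$. By convexity,
\[
    \ip\theta{\nabla L(\theta)}=e^{-t}\ip\theta{\nabla L(0)}
    \le e^{-t}\bigl(L(\theta)-L(0)\bigr)\le0.
\]
A minimum-norm state also satisfies $\ip\theta{\nabla L(\theta)}\le0$,
since shrinking it raises the loss. In both cases,
\[
    \eps\le L(\theta)-\ip\theta{\nabla L(\theta)}
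    =\E\Ent\bigl(\sigma(\ip\theta Z)\bigr).
\]
Write $\Ent(\sigma(z))=\Phi(v(z))$. Then $\Phi'(v(z))=z/\tanh(z/2)$,
which is positive and increases with $|z|$. So $\Phi$ is increasing and
concave, and $\eps\le\Phi(s(\theta))$. This is \eqref{eq:natural-floor}.

For sharpness, take $d=1$, with $Z=-1$ with probability $p<p_\eps$ and
$Z=1$ otherwise. Both branches run from the origin toward the point
where $\sigma(-\theta)=p$, at which the loss is $\Ent(p)$. The choice
$p=0$ gives equality in the first bound of \eqref{eq:ceiling}. Letting
$p\uparrow p_\eps$ approaches \eqref{eq:natural-floor}.
\end{proof}

\section{The Lower Bound for Gradient Flow}

Gradient flow need not satisfy $\ip\theta{\nabla L(\theta)}\le0$. We
replace this condition by a comparison with shrunken copies of $\theta$.

\subsection{Shrinkage and a Linear Floor}

\begin{lemma}[Shrinkage]
\label{lem:shrink}
For every $\theta$ and $0\le\lambda\le1$,
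\begin{align}
    L(\lambda\theta)&\le\lambda L(\theta)+(4s(\theta))^\lambda,
    \label{eq:shrink}\\
    2L(\theta/2)-L(\theta)&\le\log\bigl(1+2\sqrt{s(\theta)}\bigr).
    \label{eq:half}
\end{align}
If $\|\theta_0\|\le b$, $\lambda\le\frac23$ and $A=e^{17(b+1)}$, then
\begin{equation}
    L\bigl(\theta_0+\lambda(\theta-\theta_0)\bigr)
    \le\tfrac34L(\theta)+A\,(4s(\theta))^\lambda.
    \label{eq:shrink-init}
\end{equation}
\end{lemma}

\begin{proof}
Each bound follows from a scalar inequality and Jensen's inequality.
Since $\ell(-z)=\ell(z)+z$, the function $\ell(\lambda z)-\lambda\ell(z)$
is even. It is therefore at most $e^{-\lambda|z|}\le(4v(z))^\lambda$.
Direct calculation gives $2\ell(z/2)-\ell(z)=\log(1+2\sqrt{v(z)})$.

For the last bound, let $|c|\le b$. If $z\le-12(b+1)$, then
\[
    \ell(\lambda z+c)\le\tfrac23|z|+b+1\le\tfrac34|z|\le\tfrac34\ell(z).
\]
Otherwise
$\ell(\lambda z+c)\le e^{b-\lambda z}\le Ae^{-\lambda|z|}
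\le A(4v(z))^\lambda$.
\end{proof}

\begin{proposition}[Linear floor]
\label{prop:linear}
Along gradient flow from the origin, and along gradient descent from the
origin with step sizes in $(0,4]$,
\[
    \sqrt{s(\theta)}\ge\tfrac12\bigl(e^{L(\theta)}-1\bigr).
\]
\end{proposition}

\begin{proof}
For the flow, convexity gives
\begin{equation}
    \frac d{dt}\frac12\|\theta(t)-z\|^2\le L(z)-L(\theta(t)).
    \label{eq:evi}
\end{equation}
Integrate over $[0,\tau]$ with $z=\theta(\tau)/2$. The left side
integrates to zero and the loss is nonincreasing, so
$L(\theta(\tau)/2)\ge L(\theta(\tau))$.

For gradient descent on a convex $\beta$-smooth function with steps
$\eta_k\le1/\beta$, Theorem~1 of \cite{Paik} states that
\[
    L(\theta_N)-L(z)\le
    \frac{\|\theta_0-z\|^2-\|\theta_N-z\|^2}{2\sum_{k<N}\eta_k}.
\]
Here $\beta=\frac14$, and $z=\theta_N/2$ gives the same conclusion. Now
apply \eqref{eq:half}.
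\end{proof}

\subsection{The Cost of the Semicircle}

\begin{theorem}[Sharp lower bound]
\label{thm:lower}
For each $b\ge0$ there are $C,\eps_0>0$, depending only on $b$, with the
following property. Let $\theta(t)$ be gradient flow for any law in any
dimension, with $\|\theta(0)\|\le b$. If
$L(\theta(\tau))=\eps\le\eps_0$, then
\[
    W(\theta(\tau))\ge\eps\,e^{2\sqrt{2M}}M^{-C}.
\]
\end{theorem}

\begin{proof}
Write $4s(\theta(\tau))=e^{-m}$. By \eqref{eq:width-trace}, it suffices
to show
\begin{equation}
    m\le2M-4\sqrt{2M}+C\log M.
    \label{eq:goal}
\end{equation}
Since $6>4\sqrt2$, we may assume $m\ge2M-6\sqrt M$. For small $\eps$ we
have $\theta(\tau)\ne\theta(0)$, because $L(\theta(0))\ge\ell(b)$.
Translate and rescale space, and rescale time accordingly. We obtain a
gradient flow $x(t)$ of a convex function $f$, with $x(0)=0$ and
$x(\tau)=e$ a unit vector. By \eqref{eq:shrink-init},
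\begin{equation}
    f(e)=\eps,\qquad
    f(\lambda e)\le\tfrac34\eps+Ae^{-m\lambda}
    \quad(0\le\lambda\le\tfrac23).
    \label{eq:ray}
\end{equation}

\emph{Step 1: a moving reference point.}
Define
\[
    \Delta(t)=f(x(t))-\tfrac34\eps,\qquad
    \lambda(t)=\frac1m\log\frac{AM}{\Delta(t)},\qquad
    \eta=\lambda(\tau)-\tfrac12.
\]
We have $\eps/4\le\Delta\le b+1\le A$. Thus $\lambda>0$, and
\begin{equation}
    \dot\lambda=\frac{\|\dot x\|^2}{m\Delta}\ge0,\qquad
    m\eta=M+\log(4AM)-\frac m2.
    \label{eq:eta}
\end{equation}
Our assumption on $m$ gives $\eta\le CM^{-1/2}$, so $\lambda\le\frac23$
for large $M$. Convexity and \eqref{eq:ray} now give
\[
    \ip{\dot x}{x-\lambda e}\le f(\lambda e)-f(x)\le-(1-M^{-1})\Delta.
\]

Put $a=\ip xe$. By \eqref{eq:evi}, $\|x-e\|$ is nonincreasing on
$[0,\tau]$. Hence
\[
    Q=1-\|x-e\|^2=2a-\|x\|^2
\]
is nondecreasing from $0$, and $0\le Q/2\le a\le2$. The potential
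$V=\frac12\|x\|^2-\lambda a$ satisfies
\begin{equation}
    -\dot V\ge(1-M^{-1})\Delta+\dot\lambda a,\qquad
    V(0)=0,\qquad V(\tau)=-\eta.
    \label{eq:potential}
\end{equation}
It follows that $-\eta\le V\le0$ and $\int_0^\tau\dot\lambda a\,dt\le\eta$.
The arithmetic--geometric mean inequality in \eqref{eq:potential} gives
\begin{equation}
    \eta\ge2\sqrt{\frac{1-M^{-1}}m}\;I,\qquad
    I=\int_0^\tau\sqrt a\,\|\dot x\|\,dt.
    \label{eq:action}
\end{equation}

\emph{Step 2: the flow stays near a sphere.}
From $V\le0$ we get $\|x\|^2\le\frac43a$, so $Q\ge\frac23a$. For
$t'\ge t$,
\[
    a(t')\ge\tfrac12Q(t')\ge\tfrac12Q(t)\ge\tfrac13a(t).
\]
Therefore
$(\lambda(\tau)-\lambda(t))a(t)\le3\int_t^\tau\dot\lambda a\le3\eta$.
With $r=\|x-e/2\|$,
\[
    r^2-\tfrac14=\|x\|^2-a
    =2V+2\eta a-2\bigl(\lambda(\tau)-\lambda\bigr)a\in[-8\eta,4\eta].
\]
Thus $|r-\frac12|\le16\eta\le\kappa$, where $\kappa=CM^{-1/2}$.

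\emph{Step 3: the weighted length.}
Let $\phi\in[0,\pi]$ be the angle between $x-e/2$ and $-e$. It is
Lipschitz in $t$, runs from $0$ to $\pi$, and satisfies
$r|\dot\phi|\le\|\dot x\|$ almost everywhere. Also
$a=\frac12-r\cos\phi\ge\sin^2(\phi/2)-\kappa$. Hence
\[
    I\ge\bigl(\tfrac12-\kappa\bigr)
    \int_0^\pi\bigl(\sin^2(\phi/2)-\kappa\bigr)_+^{1/2}\,d\phi.
\]
For $0<y\le1$ we have $(y^2-\kappa)_+^{1/2}\ge y-\min\{1,\kappa/y\}$.
Since $\sin(\phi/2)\ge\phi/\pi$, the integral is at least
$2-\pi\kappa(1+\log(1/\kappa))$. So $I\ge1-CM^{-1/2}\log M$.

Insert this in \eqref{eq:action}, and use $\sqrt m\ge\sqrt{2M}-C$. We get
\[
    m\eta\ge2\sqrt m\,\bigl(1-CM^{-1/2}\log M\bigr)
    \ge2\sqrt{2M}-C\log M.
\]
By \eqref{eq:eta}, this proves \eqref{eq:goal}.
\end{proof}

\section{An Extremal Family in Four Dimensions}

\begin{theorem}[Matching examples]
\label{thm:upper}
For every sufficiently small $\eps$ there is a finitely supported
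separable law on the unit sphere of $\R^4$ whose gradient flow from the
origin reaches a state with
\[
    L(\theta)=\eps,\qquad W(\theta)\le\eps\,e^{2\sqrt{2M}}M^{C}.
\]
The constant $C$ is absolute.
\end{theorem}

Almost all the mass will sit on points with a common margin $p$. The
remaining points are rare and have margins on a much larger scale. They
act as hinge losses, which steer the flow while contributing negligible
Fisher information. We first analyse the limiting loss and then realize
it by data.

\subsection{The Reduced Loss}

Let $\Lambda=\sqrt{M/2}$ be large. On $[0,\pi]$, define
\[
    k(\phi)=\frac\Lambda{\sin(\phi/2)+\Lambda^{-1}},\qquad
    U(\phi)=M-\int_\phi^\pi k,\qquad H=e^{-U}.
\]
This profile is chosen to balance the two terms of \eqref{eq:potential}.
The function $k$ is decreasing, $\Lambda/2\le k\le\Lambda^2$, and
\begin{equation}
    \int_0^\pi k\le C\Lambda\log\Lambda,\qquad
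    \int_0^\pi k\,(1-\cos\phi)\le4\Lambda,\qquad
    M\int_0^\pi\frac1k=4\Lambda+2\pi.
    \label{eq:k}
\end{equation}
Moreover $\eps\le H<\frac12$ and $H+H''=(1+k^2-k')H>0$. Put
\[
    B=H\,(k\sin\phi+\cos\phi),\qquad\text{so that}\qquad
    B'=-(H+H'')\sin\phi.
\]
Then $B$ decreases from $H(0)$ and has a unique zero
$\phi_*\in(\pi/2,\pi)$. Define $P$ on $[0,\phi_*)$ by $\sigma(-P)=B$. It
is positive and increases to infinity.

In the plane, let $u(\phi)=(-\cos\phi,\sin\phi)$, so that
$u'(\phi)=(\sin\phi,\cos\phi)$. Define a finite positive measure on
$[0,\pi]$ and a convex function on $\R^2$ by
\[
    \nu=(H+H'')\mathbf 1_{[0,\phi_*]}\,d\psi
    +\frac{H(\phi_*)}{\sin\phi_*}\,\delta_\pi,\qquad
    h(y)=\int\bigl(-\ip{u'(\psi)}y\bigr)_+\,\nu(d\psi).
\]
For $0\le\phi\le\phi_*$,
\[
    h(u(\phi))=\frac{H(\phi_*)}{\sin\phi_*}\sin\phi
    +\int_\phi^{\phi_*}\sin(\psi-\phi)\,(H+H'')(\psi)\,d\psi=H(\phi).
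\]
Indeed, the last two expressions have the same image under
$1+d^2/d\phi^2$. They have the same value at $\phi_*$, and the same
derivative there because $B(\phi_*)=0$. At $y=Ru(\phi)$ with $R>0$ and
$0<\phi<\phi_*$, we therefore have
\begin{equation}
    h=RH,\qquad\nabla h=H\,(u-ku'),\qquad\partial_1h=-B.
    \label{eq:h}
\end{equation}
The reduced loss is the convex function
\[
    F(p,q)=\ell(p)+h(q-pe_1),\qquad p\in\R,\quad q\in\R^2.
\]

\subsection{The Reduced Trajectory}

In the reduced dynamics, $p$ minimizes $F$ instantly while $q$ follows
the negative gradient. Let $R(\phi)$ solve the linear equation
\begin{equation}
    R'=P'\cos\phi-\frac{R+P'\sin\phi}k,\qquad R(0)=P(0).
    \label{eq:R}
\end{equation}
While $R>0$ we have $R'\le P'\cos\phi$. Since $P\to\infty$ and
$\cos\phi_*<0$, the function $R$ has a first zero $\phi_1<\phi_*$. Define
time by $\phi(0)=0$ and $\dot\phi=kH/(R+P'\sin\phi)$. The angle reaches
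$\phi_1$ at a finite time $t_1$. Set
\[
    \bar p=P(\phi),\qquad\bar q=R(\phi)u(\phi)+P(\phi)e_1.
\]

\begin{lemma}[Reduced dynamics]
\label{lem:reduced}
We have $\bar q(0)=0$. For $0<t<t_1$,
\[
    \nabla F(\bar p,\bar q)=(0,-\dot{\bar q}),\qquad
    F(\bar p,\bar q)=\ell(P)+RH.
\]
\end{lemma}

\begin{proof}
The initial value follows from $u(0)=-e_1$. By \eqref{eq:h},
$\partial_pF=-\sigma(-P)+B=0$. Since $e_1=-u\cos\phi+u'\sin\phi$,
equation \eqref{eq:R} gives
\[
    \frac{d\bar q}{d\phi}
    =(R'-P'\cos\phi)\,u+(R+P'\sin\phi)\,u'
    =\frac{R+P'\sin\phi}k\,(ku'-u).
\]
Multiplying by $\dot\phi$ yields $\dot{\bar q}=-\nabla h$.
\end{proof}

\begin{lemma}[Overshoot]
\label{lem:overshoot}
For large $M$ we have $R(0)>2$. If $\phi\le\phi_1$ and $R(\phi)\le2$,
then
\[
    P(\phi)\ge m_0:=2M-4\sqrt{2M}-C\log M.
\]
\end{lemma}

\begin{proof}
Choose $\phi_0\in(\pi/2,\pi)$ with $\sin\phi_0=4/\Lambda$. Then
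$k(\phi_0)\sin\phi_0+\cos\phi_0\ge1$, so $B(\phi_0)\ge\eps$. Hence
$\phi_0<\phi_*$ and $P(\phi_0)\le M$. Also $B\le MH$ and $B\le\frac12$,
so
\begin{equation}
    P\ge U-\log(2M).
    \label{eq:PU}
\end{equation}
By \eqref{eq:k}, it follows that
\[
    P(0)\ge M-C\Lambda\log\Lambda,\qquad
    \int_0^{\phi_0}P'\le C\Lambda\log\Lambda.
\]
The inequality $R'\le P'\cos\phi$ gives $R\le P(\pi/2)\le M$ on
$[0,\phi_1]$. Integrating \eqref{eq:R} with these bounds shows that
$R\ge M-C\Lambda\log\Lambda>2$ on $[0,\min\{\phi_0,\phi_1\}]$. So the
angle in the statement exceeds $\phi_0$.

We may assume $P(\phi)\le2M$. Integration by parts in \eqref{eq:R} gives
\begin{equation}
    R(\phi)=P(\phi)\cos\phi+\int_0^\phi P\sin\psi\,d\psi
    -\int_0^\phi\frac Rk\,d\psi-\int_0^\phi\frac{P'\sin\psi}k\,d\psi.
    \label{eq:parts}
\end{equation}
We bound the three integrals. First,
\[
    \int_0^\pi U\sin\psi\,d\psi
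    =2M-\int_0^\pi k\,(1-\cos\psi)\,d\psi\ge2M-4\Lambda.
\]
The part of this integral over $[\phi_0,\pi]$ is at most
$M(1+\cos\phi_0)\le M\sin^2\phi_0=32$. By \eqref{eq:PU} and $P>0$, the
first integral in \eqref{eq:parts} is at least $2M-4\Lambda-C\log M$.
The second is at most $4\Lambda+2\pi$ by \eqref{eq:k}. Splitting the
third at $\phi_0$ bounds it by
\[
    \frac2\Lambda\Bigl(C\Lambda\log\Lambda+\frac4\Lambda\cdot2M\Bigr)
    \le C\log M.
\]
Thus $2\ge-P(\phi)+2M-8\Lambda-C\log M$, and $8\Lambda=4\sqrt{2M}$.
\end{proof}

\subsection{Realization by Labelled Data}

Fix $M$, let $N$ be the total mass of $\nu$, and let $\mu>0$ be small.
Move each point of $[0,\pi]$ by at most $\mu^2$ to a finite grid in
$(0,\pi]$, and let $\nu_\mu$ be the image of $\nu$. Define a law on
$\R^3$ by
\begin{equation}
    Z=\begin{cases}
    (\mu,0,0)&\text{with probability }1-2\mu N,\\[1mm]
    \frac12\bigl(-\sin\psi,\ \mu\,u'(\psi)\bigr)
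      &\text{with probability }2\mu\,\nu_\mu(\{\psi\}).
    \end{cases}
    \label{eq:data}
\end{equation}
Pad it to the unit sphere of $\R^4$ by Lemma~\ref{lem:padding}. In the
coordinates $p=\mu\theta_1$ and $q=\mu^2(\theta_2,\theta_3)$, the loss is
\[
    F_\mu(p,q)=(1-2\mu N)\,\ell(p)
    +\int2\mu\,\ell\Bigl(\frac{\ip{u'(\psi)}{q-pe_1}}{2\mu}\Bigr)
    \nu_\mu(d\psi),
\]
and the Fisher trace satisfies
\begin{equation}
    s\le e^{-p}+\mu N.
    \label{eq:data-trace}
\end{equation}
The law is separable. If $\psi_0>0$ is the smallest grid point, all
margins are positive when $p>0$ and $q-pe_1=u(\pi+\psi_0/2)$.

After time is multiplied by $\mu^4$, gradient flow from the origin
becomes
\begin{equation}
    \mu^2\dot p=-\partial_pF_\mu,\qquad\dot q=-\nabla_qF_\mu,\qquad
    p(0)=0,\quad q(0)=0.
    \label{eq:fast-slow}
\end{equation}

\begin{lemma}[Fast--slow limit]
\label{lem:limit}
Along some sequence $\mu\to0$, the solution of \eqref{eq:fast-slow}
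satisfies $p\to\bar p$ and $F_\mu(p,q)\to F(\bar p,\bar q)$, uniformly on
compact subsets of $(0,t_1)$.
\end{lemma}

The proof is in Appendix~\ref{app:limit}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t'\in(0,t_1)$ be the first time at which $R=2$. At that time the
reduced loss is at least $2H\ge2\eps$. By Lemma~\ref{lem:overshoot} and
the monotonicity of $P$, we have $\bar p\ge m_0$ on $[t',t_1]$. As
$t\uparrow t_1$, the reduced loss tends to
$\ell(P(\phi_1))\le e^{-m_0}<\eps/2$. Choose $t''\in(t',t_1)$ at which it
is below $\eps/2$.

By Lemma~\ref{lem:limit}, for a suitable small $\mu$ the true loss equals
$\eps$ at some time in $(t',t'')$, and $p\ge m_0-1$ at that time. We can
also require $\mu N\le e^{-m_0}$. Then \eqref{eq:data-trace} gives
$s\le4e^{-m_0}$, and hence $W\le2e^{-m_0/2}$.
\end{proof}

\subsection{The Floor and the Matched-Loss Gap}

\begin{corollary}[Floor of gradient flow]
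\label{cor:floor}
As $\eps\to0$,
\[
    \log\underline W_{\mathrm{GF}}(\eps)=-M+2\sqrt{2M}+O(\log M).
\]
This remains true if the dimension is fixed at any $d\ge4$ and only
finitely supported separable laws are allowed.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, use
Theorem~\ref{thm:lower} at losses in $[\eps,\eps_0]$, where its bound
increases with the loss. Use Proposition~\ref{prop:linear} at larger
losses.
\end{proof}

Gradient descent with sufficiently small steps approximates the flow on
a bounded time interval. The same examples therefore show that the
exponent one in Proposition~\ref{prop:linear} is also sharp for gradient
descent.

\begin{corollary}[Largest matched-loss displacement]
\label{cor:gap}
Let $W_{\mathrm{GF}}$ and $W_{\mathrm{NG}}$ be the widths of gradient
flow and natural-gradient flow from the origin at loss $\eps$. Over all
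laws for which both flows reach this loss,
\[
    \sup\frac{W_{\mathrm{NG}}}{W_{\mathrm{GF}}}
    =\eps^{-1/2}e^{-2\sqrt{2M}}M^{O(1)},\qquad
    \sup\frac{W_{\mathrm{GF}}}{W_{\mathrm{NG}}}\le C\sqrt M.
\]
The same holds with the minimum-norm state in place of natural-gradient
flow.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:natural} gives
$C^{-1}\sqrt{\eps/M}\le W_{\mathrm{NG}}\le\sqrt\eps$ and
$W_{\mathrm{GF}}\le\sqrt\eps$. Combine these bounds with
Theorems~\ref{thm:lower} and~\ref{thm:upper}. The extremal laws are
separable, so natural-gradient flow reaches loss $\eps$ on them.
\end{proof}

\section{Beyond Euclidean Gradient Flow}
\label{sec:sign}

\subsection{Sign Flows and Adam}

For $\Gamma\ge1$, a \emph{$\Gamma$-sign flow} is a curve
$\theta:[0,\infty)\to\R^d$ that starts at the origin, is
$\Gamma$-Lipschitz in $\|\cdot\|_\infty$, and satisfies
\[
    \dot\theta_i=-\sign\partial_iL(\theta)
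    \qquad\text{whenever }\partial_iL(\theta)\ne0.
\]
Small-step limits of sign descent are $1$-sign flows.

Full-batch Adam uses the coordinatewise update
$\theta_{k+1}=\theta_k-\alpha\,\hat m_k/(\sqrt{\hat v_k}+\delta)$. Here
$\hat m_k$ and $\hat v_k$ are the averages of $g_{k-j}$ and $g_{k-j}^2$
over $0\le j\le k$, with weights proportional to $\beta_1^j$ and
$\beta_2^j$, and $g_k=\nabla L(\theta_k)$.

\begin{lemma}[Small-step limit of Adam]
\label{lem:adam}
Let $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and
$\Gamma=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. Start Adam at the
origin and interpolate its iterates linearly with time step $\alpha$.
Every sequence $\alpha,\delta\downarrow0$ has a subsequence along which
these curves converge locally uniformly to a $\Gamma$-sign flow.
\end{lemma}

\begin{proof}
In each coordinate, $|\hat m_k|\le\sum_j\beta_1^j|g_{k-j}|$ and
$\hat v_k\ge(1-\beta_2)\sum_j\beta_2^jg_{k-j}^2$. The Cauchy--Schwarz
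inequality gives $|\hat m_k|\le\Gamma\sqrt{\hat v_k}$. So the curves are
$\Gamma$-Lipschitz, and a subsequence converges. Since $\nabla L$ is
bounded and Lipschitz, $\hat m_k=g_k+O(\alpha)$ and
$\hat v_k=g_k^2+O(\alpha)$, uniformly in $k$. Near any time at which
$\partial_iL\ne0$ on the limit curve, the $i$th velocities therefore
converge uniformly to $-\sign\partial_iL$.
\end{proof}

\subsection{A Stretched-Exponential Floor}

\begin{theorem}[Floor of sign flows]
\label{thm:sign}
Fix $\Gamma\ge1$.
\begin{enumerate}
\item Along every $\Gamma$-sign flow for every law, $L(\theta)\ge\eps$
implies
\[
    \log\frac1{4s(\theta)}\le\Bigl(\frac4\eps\Bigr)^\Gamma\log\frac2\eps.
\]
\item There is $\gamma=\gamma(\Gamma)>0$ such that, for every
sufficiently small $\eps$, some finitely supported separable law in
dimension $O(M)$ has the following property. Every $\Gamma$-sign flow
visits a state with
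\begin{equation}
    L(\theta)>\eps,\qquad W(\theta)<\exp(-\eps^{-\gamma}).
    \label{eq:sign-example}
\end{equation}
\end{enumerate}
For $\Gamma$ as in Lemma~\ref{lem:adam}, Adam itself has an iterate
satisfying \eqref{eq:sign-example} on this law, whenever
$\alpha,\delta>0$ are small enough.
\end{theorem}

\begin{proof}
For the first part, fix $\tau>0$ and $\lambda\in(0,1]$, and put
$\Delta(t)=L(\theta(t))-L(\lambda\theta(\tau))$. Almost everywhere,
$\dot\Delta=-\|\nabla L\|_1$. By convexity,
\[
    \Delta\le\|\nabla L\|_1\,\|\theta(t)-\lambda\theta(\tau)\|_\infty
    \le\Gamma(t+\lambda\tau)\|\nabla L\|_1.
\]
So $(t+\lambda\tau)^{1/\Gamma}\Delta$ is nonincreasing, and
$\Delta(\tau)\le\lambda^{1/\Gamma}\log2$. Since $L\le\log2$ along the
flow, \eqref{eq:shrink} gives
$\eps\le(4s(\theta(\tau)))^\lambda+2\lambda^{1/\Gamma}$. Take
$\lambda=(\eps/4)^\Gamma$.

The second part is proved in Appendix~\ref{app:sign}. The claim about
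Adam follows from Lemma~\ref{lem:adam}, because the inequalities in
\eqref{eq:sign-example} are strict.
\end{proof}

The example is a chain of points with geometrically decreasing masses.
Each point drives all later margins negative until its own margin has
recovered, and the recovery times grow geometrically. The loss thus
falls at most polynomially in time. Between two recoveries every margin
is far from zero, and the Fisher trace is stretched-exponentially small.

\section{Discussion and Conclusion}

\paragraph{What is proved.}
The square-root relation between Fisher width and loss has a
distribution-free form, up to a factor $\sqrt{\log(1/\eps)}$, on the
minimum-norm and natural-gradient branches. Gradient flow can leave
these branches by a factor $\eps^{-1/2+o(1)}$, even with a noiseless
linear teacher in four dimensions. Its floor is determined up to a power
of $\log(1/\eps)$. Sign flows, including the limits of Adam, have no
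polynomial floor.

\paragraph{What the examples do not show.}
The separation for gradient flow is asymptotic, and we make no claim
about its size at loss levels typical of practice. It is also transient
on a fixed separable training set of size $n$. Once $L\le(\log2)/n$, all
margins are nonnegative. Then $v\ge\ell/(4\log2)$ at every data point,
so $W\asymp\sqrt L$ for any optimizer.

\paragraph{What remains open.}
We do not know the floor of gradient flow in dimensions two and three,
or how many training points are needed to attain it in dimension four.
The power of $M$ in Corollary~\ref{cor:floor} is undetermined, as is the
second-order term for gradient descent with a fixed step size. For sign
flows, the exponent in Theorem~\ref{thm:sign} and the behaviour in fixed
dimension remain to be found.

\appendix
\section{Technical Proofs}

\subsection{Proof of the Fast--Slow Limit}
\label{app:limit}

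\begin{proof}[Proof of Lemma~\ref{lem:limit}]
In this proof, constants may depend on $M$ but not on $\mu$, and
$t\le t_1$. The energy identity for \eqref{eq:fast-slow} gives
\begin{equation}
    \int_0^{t_1}\bigl(\mu^2\dot p^2+\|\dot q\|^2\bigr)\,dt\le\log2.
    \label{eq:energy}
\end{equation}
Hence $\|q\|\le C$ and $|p|\le C/\mu$. Also $\ell(p)\le C$, since
$F_\mu(p,q)\le\log2$. Using $0\le\ell(z)-(-z)_+\le\log2$, we have at any
point
\[
    |F_\mu-F|\le2\mu N\bigl(\ell(p)+\log2\bigr)+N\mu^2\|q-pe_1\|.
\]
So $|F_\mu-F|\le C\mu$ along both the true curve $(p,q)$ and the bounded
curve $(\bar p,\bar q)$. Convexity of $F_\mu$ then gives
\begin{equation}
    \mu^2\dot p\,(p-\bar p)+\ip{\dot q}{q-\bar q}
    \le F(\bar p,\bar q)-F(p,q)+C\mu.
    \label{eq:compare-one}
\end{equation}
Let $D=\ell(p)-\ell(\bar p)-\ell'(\bar p)(p-\bar p)\ge0$. Convexity of
$h$ and Lemma~\ref{lem:reduced} give, for $0<t<t_1$,
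\begin{equation}
    D\le F(p,q)-F(\bar p,\bar q)+\ip{\dot{\bar q}}{q-\bar q}.
    \label{eq:compare-two}
\end{equation}
Adding \eqref{eq:compare-one} and \eqref{eq:compare-two},
\[
    \frac d{dt}\frac12\bigl(\mu^2p^2+\|q-\bar q\|^2\bigr)+D
    \le\mu^2\dot p\,\bar p+C\mu.
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, the absolute
value of the right side has integral at most $C\mu$. Therefore
\[
    \sup_{t\le t_1}\|q-\bar q\|^2+\int_0^{t_1}D\,dt\le C\mu.
\]

Along a subsequence, $D\to0$ almost everywhere. Since $\ell$ is strictly
convex, $p\to\bar p$ almost everywhere, and so
$F_\mu(p,q)\to F(\bar p,\bar q)$ almost everywhere. These functions of
time are monotone and their limit is continuous. The convergence is
therefore uniform on compact subsets of $(0,t_1)$. As $\dot{\bar q}$ is
bounded, \eqref{eq:compare-two} shows that $D\to0$ uniformly on those
subsets. Since $\bar p$ is bounded, $p\to\bar p$ uniformly there too.
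\end{proof}

\subsection{The Chain for Sign Flows}
\label{app:sign}

We prove part~2 of Theorem~\ref{thm:sign}. Put
\[
    \zeta=\frac1{10\Gamma},\qquad K=1+16\Gamma^2,\qquad
    a_j=\frac12\Bigl(\frac34\Bigr)^j,\qquad\rho=\frac{4\zeta}{3K}<\frac12.
\]
For $0\le j\le n$, give the point
\[
    z_j=a_j\Bigl(e_j-\sum_{i=j+1}^n\zeta^{i-j}e_i\Bigr)\in\R^{n+1}
\]
probability proportional to $\rho^j$, and pad the law by
Lemma~\ref{lem:padding}. The last point has probability at least
$\rho^n/2$.

Consider any $\Gamma$-sign flow. Write $m_j=\ip\theta{z_j}$ and define
\[
    \pi_j=K^{-j}\sigma(-m_j),\qquad\Pi_i=\sum_{j<i}\frac{\pi_j}{\pi_i}.
\]
Since $\rho^ja_j=\frac12(\zeta/K)^j$, the quantity $-\partial_iL$ is a
positive multiple of $\pi_i-\sum_{j<i}\pi_j$. Thus $\dot\theta_i=1$ when
$\Pi_i<1$, and $\dot\theta_i=-1$ when $\Pi_i>1$. As
$\sum_{l\ge1}\zeta^l\le1/(9\Gamma)$, we have almost everywhere
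\begin{equation}
    |\dot m_j-a_j\dot\theta_j|\le a_j/9.
    \label{eq:speed}
\end{equation}

\paragraph{Switching times.}
Let $\tau_i$ be the first time at which $\Pi_i\le1$. Then $\tau_0=0$, and
$\tau_i>0$ for $i\ge1$. Up to time $\tau_i$ we have $\theta_i=-t$, so
\begin{equation}
    m_i\le-\tfrac89a_it\le0.
    \label{eq:negative}
\end{equation}
During this period $\pi_i\ge K^{-i}/2>\pi_l$ for every $l>i$. Hence
$\tau_{i+1}>\tau_i$ whenever $\tau_i$ is finite. At a finite time
$\tau_i$ we have $\pi_j\le\pi_i<K^{-i}$ for $j<i$, which gives
\begin{equation}
    m_j(\tau_i)>\log(K-1)>0\qquad(j<i).
    \label{eq:positive}
\end{equation}

\paragraph{Each coordinate switches once.}
We show by induction that $\tau_i<\infty$ and that $\Pi_i<1$ on
$(\tau_i,\infty)$. This holds for $i=0$. Suppose it holds for all $j<i$.
Then $\pi_j\to0$ for $j<i$, whereas $\pi_i\ge K^{-i}/2$ before $\tau_i$.
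So $\tau_i$ is finite.

After $\tau_{i-1}$, the margin $m_{i-1}$ grows at rate at most
$\frac{10}9a_{i-1}$. By \eqref{eq:negative} and \eqref{eq:positive},
\[
    \tau_i\ge\tfrac95\tau_{i-1},\qquad\tau_1\ge\tfrac95\log(K-1).
\]
Consequently
\begin{equation}
    a_i\tau_i\ge\tfrac{27}{40}\bigl(\tfrac43\bigr)^{i-1}\log(K-1)
    \ge\bigl(\tfrac43\bigr)^i.
    \label{eq:growth}
\end{equation}
In particular $m_i(\tau_i)\le-\frac35\log(K-1)$, so
$\sigma(m_i(\tau_i))<1/(4\Gamma)$.

For $j<i$ and $t>\tau_i$ we have $m_j>0$ and $\dot m_j\ge\frac89a_j$.
Moreover
\begin{equation}
    \frac d{dt}\log\frac{\pi_j}{\pi_i}
    =-\sigma(m_j)\dot m_j+\sigma(m_i)\dot m_i.
    \label{eq:ratio}
\end{equation}
Just after $\tau_i$, the right side is at most
$-\frac49a_j+(\Gamma+\frac19)a_i/(4\Gamma)<0$. So $\Pi_i$ drops below
one. As long as it stays below one, \eqref{eq:speed} gives
\[
    0<\dot m_i\le\tfrac{10}9a_i<\tfrac89a_j\le\dot m_j.
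\]
The inequality $m_j>m_i$, which holds at $\tau_i$, therefore persists,
and \eqref{eq:ratio} stays negative. Hence $\Pi_i$ never returns to one.
This completes the induction. All margins tend to infinity, so the law
is separable.

\paragraph{The state at time $\frac32\tau_n$.}
By \eqref{eq:speed}, \eqref{eq:negative} and \eqref{eq:positive}, at this
time
\[
    m_n\le-\tfrac13a_n\tau_n,\qquad
    m_j\ge\tfrac13a_n\tau_n\quad(j<n).
\]
The last point is misclassified, and every margin is large in absolute
value. By \eqref{eq:growth},
\[
    L\ge\tfrac12\rho^n\log2>\tfrac13\rho^n,\qquad
    s\le\exp\bigl(-\tfrac13(\tfrac43)^n\bigr).
\]
Choose the largest $n$ with $\rho^n/3\ge\eps$. Then $n=O(M)$, and
\eqref{eq:sign-example} holds for all small $\eps$ with any fixed
$\gamma<\log(4/3)/\log(1/\rho)$. \qed

\end{document}
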